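# The Cost of a Solution Path over the Growing Spectrahedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many gradient-vector products are needed to approximate the whole solution path of a smooth convex function over the positive semidefinite $n\times n$ matrices of trace at most $t$, for $0\le t\le T$. Assume that the largest of these sets contains an unconstrained minimizer, and let $\kappa=C/\varepsilon$ be the ratio of curvature to accuracy. Giesen, Jaggi and Laue use $\tilde O(\kappa^{2.5})$ products. For large $\kappa$ and $n$ at least a fixed power of $\kappa$, we show that the optimal number is $\Theta(\kappa^2\log n)$. The lower bound holds for all adaptive randomized algorithms, even for least-squares objectives with exact function values. Under the same assumptions, solving the problem at $s$ given parameter values takes $\Theta(\min\{s,\sqrt\kappa\}\,\kappa^{1.5}\log n)$ products in the worst case. Thus sharing work among as many as $\sqrt\kappa$ points of one path can save only a constant factor.

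## 1 Introduction

We prove matching upper and lower bounds on the work needed to follow the solution of a trace-constrained semidefinite problem while the trace bound grows. Giesen, Jaggi and Laue [7] cover this path by $O(1/\varepsilon)$ solutions. They compute each one by $O(1/\varepsilon)$ iterations of Hazan's algorithm [9], and each iteration multiplies the gradient with $\tilde O(1/\sqrt\varepsilon)$ vectors. We show that the resulting exponent $2.5$ can be lowered to $2$ and, in high dimension, no further. The logarithm of the dimension, which the Lanczos method pays for its random start, is also necessary as a factor of the whole bound.

The main contribution is the lower bound. Its hard instance hides about $\varepsilon^{-1/2}$ subspaces, each of dimension about $1/\varepsilon$, in a single random matrix. A convex quadratic objective makes the path visit these subspaces one after the other. We prove that finding them costs $\Omega(\varepsilon^{-1/2}\log n)$ products per dimension, even though one product can probe all of them at once.

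**Motivation.** The problems along a regularization path share their data, and their gradients change slowly. One might therefore hope to obtain the path for little more than the price of one solution. Warm starts could save iterations, earlier eigenvectors could replace random starts, and one Krylov space could serve many parameter values. Lower bounds on the number of pieces of a path say nothing about such savings. We need a bound on the total work that allows arbitrary reuse of information.

**Related Work.** For penalized problems, Giesen, Laue, Mueller and Swiercy [8] showed that the worst-case size of an approximate path is $\Theta(1/\sqrt\varepsilon)$; see also [12] for the Lasso. Together with [7], this suggests the exponent $2$ as an upper bound. We attain it for the constrained problem with the duality gap guarantee of [7]. Our algorithm alternates growth steps with corrective steps, in the spirit of stagewise methods [18,14].

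The closest lower bound is due to Simchowitz, El Alaoui and Recht [13]. They show that finding an $r$-dimensional leading eigenspace of one matrix takes $\Omega(r\log n/\sqrt{\mathrm{gap}})$ products. Our bound for a single parameter value is the analogue of their case $r=1/\mathrm{gap}=1/\varepsilon$. We borrow from them the spiked Wigner matrix and the idea of tracking the overlap with the spike by a determinant. Other matrix-vector lower bounds concern low-rank approximation [1,17] and linear systems [6]. These results treat a single problem. Here the costs have to add up along the path of one smooth convex function, and we know of no earlier bound of this kind for the spectrahedron.

Forcing rank $\Omega(1/\varepsilon)$ by a squared norm goes back to [4,10]. We also use Gaussian conditioning, familiar from the analysis of message passing algorithms [2], and Gaussian comparison for extreme eigenvalues [5].

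**Notation.** We write $A\bullet B=\mathrm{Tr}(A^TB)$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. A symmetric matrix $X\in\mathbb S^{n\times n}$ has positive and negative parts $X_+$ and $X_-$, with $X=X_+-X_-$. All projectors are orthogonal. The projector onto a subspace $\mathcal L$ is $\Pi_{\mathcal L}$, and $P^\perp=I-P$.

## 2 Gradient-vector queries over the spectrahedron

We study the problems

$$\min_{X\in\mathcal S_t}f(X),\qquad \mathcal S_t=\{X\in\mathbb S^{n\times n}\mid X\succeq0,\ \mathrm{Tr}(X)\le t\},\qquad 0\le t\le T. \tag{1}$$

Call $f$ *admissible* if it is convex and continuously differentiable, its gradient vanishes at some point of $\mathcal S_T$, and its curvature on $\mathcal S_T$ is at most $C$. The last condition means that

$$f(X+\alpha(Z-X))\le f(X)+\alpha\nabla f(X)\bullet(Z-X)+\alpha^2C \tag{2}$$

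for all $X,Z\in\mathcal S_T$ and $\alpha\in[0,1]$. As in [7], a matrix $X\in\mathcal S_t$ is an *$\varepsilon$-approximation* if its duality gap

$$g_t(X)=\max_{Z\in\mathcal S_t}\nabla f(X)\bullet(X-Z)=t\max\{0,\lambda_{\max}(-\nabla f(X))\}+\nabla f(X)\bullet X$$

is at most $\varepsilon$. The gap bounds the primal error $f(X)-\min_{\mathcal S_t}f$.

**Definition 1.** *A* query *consists of any $X\in\mathbb S^{n\times n}$ and $v\in\mathbb R^n$, and returns $f(X)$ and $\nabla f(X)v$. The* query complexity *of a task is the smallest $q$ for which some randomized algorithm, making at most $q$ adaptive queries, solves it with probability at least $2/3$ for every admissible $f$.*

Queries and outputs may be arbitrary measurable functions of the earlier answers and the random seed. In particular, their ranks are unrestricted. By rescaling, the complexity depends on $C,T,\varepsilon$ only through $\kappa=C/\varepsilon$.

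**Theorem 1.** *Let $\kappa$ be at least a sufficiently large absolute constant, and let $n\ge\kappa^{300}$.*

*(a) Computing $\varepsilon$-approximations for all $t\in[0,T]$ has query complexity $\Theta(\kappa^2\log n)$.*

*(b) For the worst choice of $s\ge1$ prescribed values of $t$, computing $\varepsilon$-approximations at these values has query complexity $\Theta(\min\{s,\sqrt\kappa\}\,\kappa^{1.5}\log n)$.*

*Both lower bounds hold even if $f$ is a sum of squares of affine functions and only the primal error has to be at most $\varepsilon$.*

We have not optimized the exponent $300$. The upper bounds are proved in Section 3 and the lower bounds in Sections 4 and 5. We first record that no separate bound on the gradient is needed.

**Lemma 1.** *If $f$ is admissible with $C=T=1$, then $\|\nabla f(X)\|\le2$ on $\mathcal S_1$.*

*Proof.* For $X,Z\in\mathcal S_1$, the number $f(Z)-f(X)-\nabla f(X)\bullet(Z-X)$ lies in $[0,1]$. Subtracting the same expression for $Z=0$ gives $|\nabla f(X)\bullet Z-f(Z)+f(0)|\le1$. Choosing $X$ with $\nabla f(X)=0$ shows that $|f(Z)-f(0)|\le1$. Hence $|\nabla f(X)\bullet Z|\le2$ for all $X,Z\in\mathcal S_1$. □

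## 3 The path algorithm revisited

Throughout this section $C=T=1$. Algorithm 1 keeps one matrix along the whole path and never increases its objective value.

> **Algorithm 1** GrowAndCorrect
>
> Let $L=\lceil\sqrt{5\kappa}\rceil$, $h=1/L^2$ and $X=0$. For $i=0,\dots,L^2-1$, with $t_i=ih$:
>
> 1. Find $D=0$, or $D=vv^T$ with $\|v\|=1$, such that $\lambda:=-\nabla f(X)\bullet D\ge\max\{0,\lambda_{\max}(-\nabla f(X))-h\}$.
> 2. (Correction) Let $X'=X+h(t_iD-X)$. If $f(X')\le f(X)-h^2$, set $X=X'$ and return to Step 1.
> 3. Output $X$ for the interval $[t_i,t_i+h]$.
> 4. (Growth) Replace $X$ by $X+hD$, unless this increases $f$.

**Theorem 2.** *For admissible $f$ and $\kappa\ge1$, Algorithm 1 outputs an $\varepsilon$-approximation for every $t\in[0,1]$. With probability at least $2/3$ it can be carried out with $O(\kappa^2\log(2n\kappa))$ queries.*

*Proof.* In stage $i$ we have $X\in\mathcal S_{t_i}$. Let $\lambda_i$ be the value of $\lambda$ when Step 3 is reached. Since the correction has just been rejected, (2) gives $t_i\lambda_i+\nabla f(X)\bullet X<2h$. Therefore

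$$g_t(X)\le3h+(t-t_i)\lambda_i\qquad(t_i\le t\le1). \tag{3}$$

By Lemma 1 this is at most $5h\le\varepsilon$ for $t\le t_i+h$.

To count the corrections, we show that the growth steps use up almost all of the possible decrease of $f$. The function $\phi(t)=\min_{\mathcal S_t}f$ is 2-Lipschitz by Lemma 1. For $i\le L^2-L$, Inequality (3) at $t_{i+L}=t_i+1/L$ gives $\phi(t_i)-\phi(t_{i+L})\le3h+\lambda_i/L$. Summing,

$$\sum_{i=0}^{L^2-L}h\lambda_i\ \ge\ \frac1L\sum_{i=0}^{L-1}\big(\phi(t_i)-\phi(1-t_i)\big)-\frac3L\ \ge\ \phi(0)-\phi(1)-\frac7L.$$

Apply (2) with $Z=X+(1-t_i)D$ and $\alpha=1/(L^2-i)$. It shows that growth step $i$ lowers $f$ by at least $h\lambda_i-(L^2-i)^{-2}$. Since $\sum_{k\ge L}k^{-2}\le2/L$, the growth steps together lower $f$ by at least $\phi(0)-\phi(1)-9/L$. The whole run lowers $f$ by at most $\phi(0)-\phi(1)$. Hence there are at most $9/(Lh^2)=9L^3$ corrections, and Step 1 is executed at most $10L^3$ times.

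For a positive definite matrix, $k$ Lanczos steps from a random start fail to reach Rayleigh quotient $(1-\delta)\lambda_{\max}$ with probability at most $1.648\sqrt n\,e^{-\sqrt\delta(2k-1)}$ [11]. We apply this to $3I-\nabla f(X)$ with $\delta=h/5$. By a union bound, $k=O(L\log(nL))$ queries per execution of Step 1 suffice. □

For a single value of $t$, Hazan's algorithm reaches primal error $h$ with $O(1/h)$ eigenvector computations of accuracy $\Omega(h)$ [7, Theorem 1]. Steps 1 and 2 then reach gap $3h$ after at most $1/h$ corrections. This takes $O(\kappa^{1.5}\log(n\kappa))$ queries, with failure probability at most $1/(3\kappa)$. Using this method for $s\le\sqrt\kappa$, and Algorithm 1 otherwise, proves the upper bounds of Theorem 1.

## 4 A matrix with many hidden subspaces

Fix integers $d,m,p$ with $d$ sufficiently large, $1\le m\le d/200$ and $p\ge d^{500}$. Put

$$r=d^2,\qquad R=mr,\qquad N=d^3p.$$

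Later, $\varepsilon$ will be of order $d^{-2}$. We abbreviate "with probability $1-\exp(-p^{\Omega(1)})$" by *whp*, and freely intersect polynomially many such events.

Draw the following matrices independently.

- $W\in\mathbb S^{N\times N}$ is from the Gaussian orthogonal ensemble, with variance $1/N$ off the diagonal and $2/N$ on it.
- $G=[G_1,\dots,G_m]$ has blocks $G_j\in\mathbb R^{N\times p}$ with independent $\mathcal N(0,1/N)$ entries.
- $U=[U_1,\dots,U_m]\in\mathbb R^{N\times R}$ and $V_1,\dots,V_m\in\mathbb R^{p\times r}$ are uniformly random matrices with orthonormal columns.

Let $V=\mathrm{diag}(V_1,\dots,V_m)$, and define

$$A=W+UU^T,\qquad B=G+\frac8dUV^T,\qquad K=\begin{pmatrix}(2+5d^{-2})I-A&-d^{-1/2}B\\-d^{-1/2}B^T&(d^{-1}+2d^{-2})I\end{pmatrix}.$$

The matrix $K$ acts on pairs $(x,z)\in\mathbb R^N\times\mathbb R^{mp}$. We write $z^{(j)}\in\mathbb R^p$ for block $j$ of $z$.

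The spike $UU^T$ has exactly the critical strength, so products with $A$ alone do not amplify an overlap with $U$ geometrically. Amplification requires a round trip through $B$. Because $V$ is block diagonal, the different blocks will have to compete for these round trips.

We use the standard Gaussian and spherical concentration inequalities [16]. We also use the Sudakov–Fernique inequality: of two centered Gaussian processes, the one with larger mean square increments has the larger expected supremum. Standard norm estimates [5] give $\|W\|,\|G\|\le3$, and hence $\|K\|\le7$, whp.

### 4.1 The negative directions of $K$

The first lemma says that, once the other blocks are penalized, a negative direction of $K$ must overlap with $V_j$.

**Lemma 2.** *Whp, for all $j,x,z$,*

$$(x,z)^TK(x,z)\ \ge\ -\frac{64}{d^2}\|V_j^Tz^{(j)}\|^2-\frac{65}{d^2}\sum_i(i-j)^2\|z^{(i)}\|^2.$$

*Proof.* Realize $U$ as the polar factor of a matrix $G_0\in\mathbb R^{N\times R}$ with independent $\mathcal N(0,1/N)$ entries. Then $\|G_0-U\|\le p^{-0.4}$ whp [5]. Fix radii with $\rho^2+\rho_0^2+\dots+\rho_m^2=1$. On the set $\|x\|=\rho$, $\|y_i\|=\rho_i$, with $y=(y_0,\dots,y_m)$, compare the processes

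$$\mathcal G(x,y)=x^TWx+2\sum_{i=0}^mx^TG_iy_i,\qquad \mathcal G'(x,y)=\frac2{\sqrt N}\big(g^Tx+\rho\,\bar g^Ty\big),$$

where $g,\bar g$ are independent standard Gaussian vectors. With $\alpha=x^Tx'$ and $\beta=y^Ty'$, their covariances are $(2\alpha^2+4\alpha\beta)/N$ and $(4\alpha+4\rho^2\beta)/N$. The mean square increment of $\mathcal G'$ therefore exceeds that of $\mathcal G$ by

$$\frac4N\Big[(\rho^2-\alpha)^2+2(\rho^2-\alpha)(1-\rho^2-\beta)\Big]\ge0.$$

It follows that $\mathbb E\sup\mathcal G\le2\rho\,(1+\sqrt{R/N}+d^{-3/2}\sum_{i\ge1}\rho_i)$.

The variance of $\mathcal G$ is at most $2/N$. So the supremum exceeds its mean by $p^{-0.4}$ with probability at most $\exp(-p^{0.2}/4)$. Take a union bound over a $1/N$-net of radii of size at most $(3N)^{m+2}$. Whp both the supremum and its bound are $O(\sqrt m)$-Lipschitz in the radii. By homogeneity we obtain, for all $x$ and $y$,

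$$\mathcal G(x,y)\le2\|x\|\sqrt{\|x\|^2+\|y\|^2}+2d^{-3/2}\|x\|\sum_{i\ge1}\|y_i\|+O(p^{-0.4})(\|x\|^2+\|y\|^2).$$

With $a=1+1/d$, the first term is at most $(a+1/a)\|x\|^2+\|y\|^2/a$, and $a+1/a\le2+d^{-2}$. Substitute $y_0=aU^Tx$ and $y_i=d^{-1/2}z^{(i)}$. Up to an error $o(d^{-2})(\|x\|^2+\|z\|^2)$, this gives

$$x^TAx+\frac{\|U^Tx\|^2}d+\frac2{\sqrt d}x^TGz\le(2+d^{-2})\|x\|^2+\frac{\|z\|^2}d+\frac2{d^2}\|x\|\sum_i\|z^{(i)}\|.$$

Moreover, since $\sum_{k\in\mathbb Z}(1+k^2)^{-1}<3.5$,

$$2\|x\|\sum_i\|z^{(i)}\|\le3.5\|x\|^2+\sum_i\big(1+(i-j)^2\big)\|z^{(i)}\|^2,$$

$$16d^{-3/2}x^TUV^Tz\le d^{-1}\|U^Tx\|^2+64d^{-2}\|V^Tz\|^2.$$

Inserting these three inequalities into the definition of $K$ yields

$$d^2\,(x,z)^TK(x,z)\ge\big(\tfrac12-o(1)\big)\|x\|^2+(1-o(1))\|z\|^2-64\|V^Tz\|^2-\sum_i(i-j)^2\|z^{(i)}\|^2.$$

Finally, $\|V^Tz\|^2\le\|V_j^Tz^{(j)}\|^2+\sum_{i\ne j}\|z^{(i)}\|^2$. □

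Conversely, every column of $V$ extends to a negative direction.

**Lemma 3.** *Whp, for every column $v$ of $V$ there is an $x$ with $\|x\|^2\le2$ and $(x,v)^TK(x,v)\le-d^{-2}$.*

*Proof.* Let $u=UV^Tv$ and $g=Gv$. Whp these two vectors are orthonormal up to errors $O(p^{-0.4})$. Let $b_1,\dots,b_d$ be the Lanczos vectors of $W$ started at $b_1=(u+g)/\|u+g\|$, which is independent of $W$.

In this basis $W$ is tridiagonal. Its diagonal entries are $\mathcal N(0,2/N)$, and its $i$-th off-diagonal entry is distributed as $\chi_{N-i}/\sqrt N$ [15]. By rotational invariance, each $b_i$ with $i\ge2$ is uniform on the unit sphere of $b_1^\perp$, given $U,V,G$. Whp, therefore, the diagonal entries are $0$, the off-diagonal entries are $1$, and $u^Tb_i=g^Tb_i=0$ for $i\ge2$, all up to $O(p^{-0.4})$.

Put $x=\sqrt{2/d}\,\sum_{i=1}^d\big(1-\frac{i-1}d\big)b_i$. Then $\|x\|^2\le2$, and up to errors $o(d^{-2})$,

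$$x^T(2I-W)x=\frac2d\Big(1+\frac1d\Big),\qquad u^Tx=g^Tx=d^{-1/2}.$$

Since $\|U^Tx\|^2\ge(u^Tx)^2$, the value $(x,v)^TK(x,v)$ is at most

$$\Big(\frac2d+\frac2{d^2}\Big)+\frac{10}{d^2}-\frac1d-\Big(\frac2d+\frac{16}{d^2}\Big)+\Big(\frac1d+\frac2{d^2}\Big)+o(d^{-2})=-\frac{2-o(1)}{d^2}.\qquad\square$$

### 4.2 What the queries reveal

Consider a deterministic algorithm that runs for $q\le d^4\log p$ rounds, so that $d,R,q\le p^{0.01}$. In round $k$ it chooses $x_k\in\mathbb R^N$, $z_k\in\mathbb R^{mp}$ and a linear functional $\ell_k$, and it receives

$$Ax_k,\qquad B^Tx_k,\qquad Bz_k,\qquad\ell_k(A,B).$$

The scalar answer will account for function values. By Gram–Schmidt we may assume that the $x_k$ are orthonormal, and likewise the $z_k$. After $k$ rounds the algorithm has seen the spaces

$$\mathcal X_k=\mathrm{span}\{x_i,Ax_i,Bz_i\mid i\le k\},\qquad\mathcal Z_{k,j}=\mathrm{span}\{z_i^{(j)},(B^Tx_i)^{(j)}\mid i\le k\}.$$

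Our aim is the following theorem.

**Theorem 3.** *Suppose that the algorithm outputs positive semidefinite matrices $Y_1,\dots,Y_m\in\mathbb S^{p\times p}$ of trace at most $1$. Whp there are decompositions $V_jV_j^T=\Pi_j+\Pi_j'$ into two projectors such that*

$$\sum_j\mathrm{rank}\,\Pi_j\le\frac{20480\,q}{d\log p},\qquad\Pi_j'\bullet Y_j\le p^{-0.05}\quad\text{for all }j.$$

We begin by isolating the scalar answers. Give the space of matrix pairs the inner product $\frac N2W\bullet W'+N\,G\bullet G'$. Then $\Xi=(W,G)$ is a standard Gaussian vector, and

$$\Psi:=(A,B)=\Xi+S,\qquad S=S(U,V)=\big(UU^T,\tfrac8dUV^T\big).$$

Let $\mathcal V_k$ be the span of the functionals measured by the products in the first $k$ rounds, and let $\mathcal M_k=\mathcal V_k+\mathrm{span}\{\ell_1,\dots,\ell_k\}$. The orthogonal complement $\mathcal N_k$ of $\mathcal V_k$ in $\mathcal M_k$ has dimension at most $k$. If $P_k$ and $Q_k$ project onto the spans of $x_1,\dots,x_k$ and of $z_1,\dots,z_k$, then

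$$\Pi_{\mathcal V_k}^\perp(A,B)=(P_k^\perp AP_k^\perp,\ P_k^\perp BQ_k^\perp). \tag{4}$$

Let $\mathcal F_k$ be generated by $U,V$ and the first $k$ rounds. Orthogonal components of a standard Gaussian vector are independent. By induction on $k$, the vector $\Pi^\perp_{\mathcal M_k}\Xi$ is therefore standard Gaussian on $\mathcal M_k^\perp$, given $\mathcal F_k$.

Since $\mathcal N_k\perp\mathcal V_{k-1}$, we have $\mathcal N_k\subseteq\mathcal N_{k-1}\oplus\Pi^\perp_{\mathcal M_{k-1}}\mathcal N_k$. The last space has dimension at most $k$ and is fixed before round $k$ is answered. So the increase of $\|\Pi_{\mathcal N_k}\Xi\|^2$ in round $k$ is bounded by a variable that is conditionally chi-square with at most $k$ degrees of freedom. Consequently,

$$\|\Pi_{\mathcal N_k}\Xi\|^2\ \text{ is stochastically dominated by }\chi^2_{q^2}. \tag{5}$$

The next lemma shows that the algorithm knows almost nothing about $U$ and $V$ outside the spaces it has seen.

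**Lemma 4.** *Let $Y\succeq0$ have trace at most $1$ and be determined by the first $k$ rounds. If $Y\in\mathbb S^{N\times N}$ vanishes on $\mathcal X_k$, then $\mathrm{Tr}(U^TYU)\le p^{-0.8}$ whp. If $Y\in\mathbb S^{p\times p}$ vanishes on $\mathcal Z_{k,j}$, then $\mathrm{Tr}(V_j^TYV_j)\le p^{-0.8}$ whp.*

*Proof.* Multiply the Gaussian densities of the successive answers. This shows that the posterior of $(U,V)$ after $k$ rounds has density proportional to $\exp(-\frac12\|\Pi_{\mathcal M_k}(\Psi-S)\|^2)$ with respect to the prior. Let $\nu$ be the probability measure defined in the same way with $\mathcal V_k$ in place of $\mathcal M_k$.

Let $O$ be an orthogonal matrix fixing $\mathcal X_k$ pointwise. Let $O'$ be a block diagonal orthogonal matrix whose block $j$ fixes $\mathcal Z_{k,j}$ pointwise. The isometry $(A,B)\mapsto(OAO^T,OBO'^T)$ preserves $\mathcal V_k$, fixes $\Pi_{\mathcal V_k}\Psi$ by (4), and maps $S(U,V)$ to $S(OU,O'V)$. Thus $\nu$ is invariant under $(U,V)\mapsto(OU,O'V)$.

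Under $\nu$, the part of a column of $U$ or $V_j$ orthogonal to the seen space therefore has a uniform direction in dimension at least $p/2$. The function $u\mapsto\|Y^{1/2}u\|$ is 1-Lipschitz, and its mean on that sphere is at most $\sqrt{2/p}$. It exceeds $p^{-0.45}$ with probability $\exp(-\Omega(p^{0.1}))$. As $Rp^{-0.9}\le p^{-0.8}$, the event $\mathcal E$ that the claim fails has $\nu(\mathcal E)\le\exp(-\Omega(p^{0.1}))$.

It remains to pass from $\nu$ to the posterior. Put $\zeta=\|\Pi_{\mathcal N_k}(\Psi-S)\|^2$. The posterior is $e^{-\zeta/2}\nu/\omega\le\nu/\omega$, where the normalizing constant satisfies $1/\omega=\mathbb E[e^{\zeta/2}\mid\text{answers}]$.

The event $\mathcal B=\{\|\Pi_{\mathcal N_k}\Psi\|\le N\}$ is determined by the answers. Since $\|S\|\le N/2$, it holds whp by (5), and it implies $\zeta\le4N^2$. Using $\min\{\zeta,4N^2\}\le(1-\frac1{4N^2})\zeta+1$ and (5) again,

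$$\mathbb E[1_{\mathcal B}/\omega]\le\mathbb E\,e^{\min\{\zeta,4N^2\}/2}\le2(2N)^{q^2}.$$

Hence $\Pr(\mathcal E\cap\mathcal B)\le2(2N)^{q^2}\exp(-\Omega(p^{0.1}))$. This suffices because $q^2\le p^{0.02}$. □

We measure the progress of the algorithm by

$$w_k=U^Tx_k,\qquad\Gamma_k=U^TP_kU=\sum_{i\le k}w_iw_i^T,\qquad\Delta_k=V^TQ_kV.$$

The diagonal blocks of $\Gamma_k$ are $\Gamma_{k,j}=U_j^TP_kU_j$.

**Lemma 5.** *Whp, for all rounds and all $j$,*

$$\Gamma_{k+1}\preceq\Gamma_k+64d^{-2}\Delta_k+p^{-1/3}I,\qquad V_j^T\Pi_{\mathcal Z_{k,j}}V_j\preceq64d\,\Gamma_{k,j}+p^{-1/3}I. \tag{6}$$

*Proof.* Let $\xi_k$ be the normalized component of $x_k$ orthogonal to $\mathcal X_{k-1}$. Let $\xi_{k,j}$ be that of $z_k^{(j)}$ orthogonal to $\mathcal Z_{k-1,j}$. Zero components are omitted. Define the noise vectors

$$g_k=P_k^\perp Wx_k,\qquad\bar g_k=P_k^\perp Gz_k,\qquad e_{k,j}=d^{3/2}(Q_k^\perp G^Tx_k)^{(j)}.$$

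The parts removed by $P_k^\perp$ and $Q_k^\perp$ lie in the spans of the queries. So induction gives

$$\begin{aligned}\mathcal X_k&=\mathrm{span}\{\xi_i,\ \ g_i+Uw_i,\ \ \bar g_i+\tfrac8dUV^Tz_i\mid i\le k\},\\ \mathcal Z_{k,j}&=\mathrm{span}\{\xi_{i,j},\ \ e_{i,j}+8\sqrt d\,V_jU_j^Tx_i\mid i\le k\}.\end{aligned} \tag{7}$$

We claim that the columns of $U$, together with all $\xi_i,g_i,\bar g_i$, form a nearly orthonormal system. We claim the same for the columns of $V_j$ together with all $\xi_{i,j},e_{i,j}$.

First consider the noise vectors of round $k$. Let $\Xi''$ be an independent copy of $\Xi$, and put $\Xi'=\Pi^\perp_{\mathcal M_{k-1}}\Xi+\Pi_{\mathcal M_{k-1}}\Xi''$. Given $\mathcal F_{k-1}$, this is a standard Gaussian vector. By (4), the noise vectors are linear functions of $\Pi^\perp_{\mathcal V_{k-1}}\Xi$, with operator norm at most $\sqrt{2/p}$. Also,

$$\Pi^\perp_{\mathcal V_{k-1}}(\Xi-\Xi')=\Pi_{\mathcal N_{k-1}}(\Xi-\Xi'')$$

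has norm at most $p^{0.05}$ whp, by (5). Replacing $\Xi$ by $\Xi'$ thus changes each noise vector by $O(p^{-0.45})$.

After this replacement, $g_k$ and $\bar g_k$ are independent Gaussian vectors with covariance $P_k^\perp/N$. The covariance of $e_{k,j}$ is the $j$-th diagonal block of $Q_k^\perp/p$. Whp their squared norms are $1+O(p^{-0.4})$, and $g_k^T\bar g_k=O(p^{-0.4})$. Their inner products with the $\mathcal F_{k-1}$-measurable members of their systems are also $O(p^{-0.4})$. These members include $\xi_k$ and $\xi_{k,j}$.

Next consider $\xi_k$ and $\xi_{k,j}$. Lemma 4 gives $\|U^T\xi_k\|\le p^{-0.4}$ and $\|V_j^T\xi_{k,j}\|\le p^{-0.4}$ whp. Each of these vectors is orthogonal to all generators in (7) from earlier rounds. Its inner products with earlier noise vectors are therefore $O(\sqrt d\,p^{-0.4})$. Each system has $O(p^{0.01})$ members, so its Gram matrix is within $\eta=O(p^{-0.38})$ of the identity in spectral norm. This proves the claim.

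Now suppose that $[U,F]$ has Gram matrix within $\eta$ of the identity, and let $\mathcal L$ be the column space of $F+UJ$, where $\|J\|^2\le64d$. A unit vector $x=Fa+UJa$ has $\|a\|^2\le1/(1-\eta)$. For every unit vector $b$ we have $|b^TU^Tx|\le(\|J^Tb\|+\eta)\|a\|$. Maximizing over $x$ gives

$$U^T\Pi_{\mathcal L}U\preceq JJ^T+O(d\eta)I\preceq JJ^T+p^{-1/3}I.$$

Apply this to $\mathcal L=\mathcal X_k+\mathrm{span}\{\xi_{k+1}\}$, which contains $x_1,\dots,x_{k+1}$. By (7), $JJ^T=\Gamma_k+64d^{-2}\Delta_k$, and the first inequality follows. The same argument for $V_j$ and $\mathcal Z_{k,j}$ has $JJ^T=64d\,\Gamma_{k,j}$ and gives the second. □

*Proof of Theorem 3.* Let $\Lambda_k$ be block diagonal with blocks $\Lambda_{k,j}=\Gamma_{k,j}+p^{-0.3}I$. The vectors $z_1,\dots,z_k$ lie in $\bigoplus_j\mathcal Z_{k,j}$, so $\Delta_k\preceq\mathrm{diag}_j(V_j^T\Pi_{\mathcal Z_{k,j}}V_j)$. Combining the two inequalities in (6),

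$$w_{k+1}w_{k+1}^T\preceq64d^{-2}\Delta_k+p^{-1/3}I\preceq\frac{4096}d\Lambda_k.$$

Equivalently, $w_{k+1}^T\Lambda_k^{-1}w_{k+1}\le4096/d$. This is a single budget for all $m$ blocks. Indeed,

$$\log\frac{\det\Lambda_{k+1}}{\det\Lambda_k}=\sum_j\log\big(1+x_{k+1}^TU_j\Lambda_{k,j}^{-1}U_j^Tx_{k+1}\big)\le w_{k+1}^T\Lambda_k^{-1}w_{k+1}\le\frac{4096}d.$$

Summing over the rounds gives $\sum_j\log\det(I+p^{0.3}\Gamma_{q,j})\le4096\,q/d$.

Every eigenvalue of $\Gamma_{q,j}$ above $p^{-0.1}$ contributes at least $\frac15\log p$ to this sum. Let $\Pi_j$ project onto the image under $V_j$ of the span of the corresponding eigenvectors. The rank bound follows.

For each remaining unit eigenvector $b$, (6) gives $\|\Pi_{\mathcal Z_{q,j}}V_jb\|^2\le64dp^{-0.1}+p^{-1/3}$. Split $V_jb$ into its parts inside and orthogonal to $\mathcal Z_{q,j}$, and apply Lemma 4 to $\Pi^\perp_{\mathcal Z_{q,j}}Y_j\Pi^\perp_{\mathcal Z_{q,j}}$. We obtain

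$$\Pi_j'\bullet Y_j\le2r\big(64dp^{-0.1}+p^{-1/3}\big)+2p^{-0.8}\le p^{-0.05}.\qquad\square$$

## 5 A lower bound over the growing spectrahedron

We now construct one convex function whose path visits all $m$ blocks. Add three coordinates to those of $K$, giving dimension $n_0=N+mp+3$, and extend all matrices by zeros. Let $E_j$ be the coordinate projector onto block $j$ of $z$. For $X\in\mathbb S^{n_0\times n_0}$, let $X_z$ be its principal submatrix on the $z$-coordinates, and let $Z$ be its principal submatrix on the first two new coordinates. The third new coordinate holds unused trace. Put

$$\tau=3-\mathrm{Tr}(X),\qquad\theta_j=\frac13+\frac j{6m},\qquad D_j=\begin{pmatrix}1&\theta_j\\\theta_j&\theta_j^2\end{pmatrix},\qquad\Phi(\tau)=\begin{pmatrix}1&\tau\\\tau&0\end{pmatrix},$$

and define

$$f(X)=\frac12(\tau+K\bullet X)^2+\frac12\Big\|Z+\sum_i(E_i\bullet X)D_i-\Phi(\tau)\Big\|_F^2+\frac12\|X_z\|_F^2+5\tau^2. \tag{8}$$

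In dimension $n>n_0$, the function ignores the additional rows and columns. Then $-\nabla f(X)$ is never negative definite, as required in [7].

The function (8) is a sum of squares of affine functions. It vanishes at the matrix in $\mathcal S_3$ whose only nonzero entries are $Z_{11}=1$ and a diagonal entry $2$ in the third new coordinate. If $\|K\|\le7$, the linear part of each of the four residuals has norm $O(\|X\|_*)$. So whp $f$ is admissible with $T=3$ and an absolute constant $C=C_0\ge1$.

A query to $f$ can be answered from $K\bullet X$ and $Kv$. It can therefore be simulated by one round of Section 4.2.

The second term of (8) selects the block. As the trace grows, the leading eigenvector of $\Phi(\tau)$ turns, and block $j$ is free of penalty when this eigenvector spans the range of $D_j$. To make this precise, let

$$\tau_j=\frac{\theta_j}{1-\theta_j^2}\in\Big[\frac38,\frac23\Big],\qquad t_j=3-\tau_j,\qquad M_j=\frac{\theta_j^2}{1-\theta_j^4}\begin{pmatrix}\theta_j^2&-\theta_j\\-\theta_j&1\end{pmatrix}\succeq0.$$

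Direct calculation gives

$$\Phi(\tau_j)=\frac{D_j}{1-\theta_j^4}-M_j,\qquad M_j\bullet D_i=\frac{\theta_j^2(\theta_i-\theta_j)^2}{1-\theta_j^4}\ge\frac{(i-j)^2}{324m^2}\ge\frac{65(i-j)^2}{d^2}. \tag{9}$$

Finally, set

$$c_j=\frac{11}2\tau_j^2+\frac12\|M_j\|_F^2\le3,\qquad\lambda_j=11\tau_j+\frac{2\theta_j^3}{1-\theta_j^4}\ge4.$$

The next two lemmas show that the optimum at $t_j$ lies noticeably below $c_j$, and that getting close to it requires many dimensions of $V_j$.

**Lemma 6.** *Whp, $\min_{\mathcal S_{t_j}}f\le c_j-\frac1{20d^2}$ for every $j$.*

*Proof.* Let $y_1,\dots,y_r$ be the vectors $(x,v)$ of Lemma 3 for the columns in block $j$. Put

$$X'=\frac1{4r}\sum_ly_ly_l^T,\qquad Z=\Big(\frac1{1-\theta_j^4}-\frac14\Big)D_j.$$

Their traces sum to at most $3/4+4/3<t_j$. Using the third new coordinate, complete them to a block diagonal matrix $X\succeq0$ of trace $t_j$.

Then $E_j\bullet X=1/4$, and $E_i\bullet X=0$ for $i\ne j$. By (9), the second residual of (8) equals $M_j$. Also $\|X_z\|_F^2=1/(16r)$. Lemmas 2 and 3 give $-16/d^2\le K\bullet X\le-1/(4d^2)$. Thus

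$$f(X)=c_j+\tau_jK\bullet X+\frac12(K\bullet X)^2+\frac1{32d^2}\le c_j-\frac1{16d^2}+\frac{128}{d^4}.\qquad\square$$

**Lemma 7.** *Whp, for every $j$, every decomposition $V_jV_j^T=\Pi+\Pi'$ into projectors on block $j$, and every $X\in\mathbb S^{n_0\times n_0}$,*

$$f(X)+\lambda_j\|X\|_*\ \ge\ c_j+\lambda_jt_j-\frac{2048\,\mathrm{rank}\,\Pi}{d^4}-\frac{64}{d^2}\,\Pi'\bullet X_+.$$

*Proof.* Let $\beta=64/d^2$. Bound the four squares in (8) from below by their tangents at the residual values $\tau_j$, $M_j$, $\beta\Pi$ and $\tau_j$, respectively. By (9) and $M_j\bullet D_j=0$, the sum of these bounds is

$$f(X)\ge c_j+\lambda_j(t_j-\mathrm{Tr}(X))+H\bullet X-\tfrac12\beta^2\,\mathrm{rank}\,\Pi,$$

where

$$H=\mathrm{diag}\Big(\tau_jK+\sum_i(M_j\bullet D_i)E_i+\beta\Pi,\ \ M_j,\ \ 0\Big).$$

Lemma 2 and (9) show that $H\succeq-\beta\Pi'$. Since $\|K\|\le7$, we also have $\|H\|\le8\le2\lambda_j$. Hence $H\bullet X\ge-\beta\,\Pi'\bullet X_+-2\lambda_j\mathrm{Tr}(X_-)$. The claim follows from $\|X\|_*=\mathrm{Tr}(X)+2\,\mathrm{Tr}(X_-)$. □

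**Theorem 4.** *Suppose that an algorithm makes at most $10^{-10}md^3\log p$ queries to the random function (8) and outputs symmetric matrices $X_1,\dots,X_m$. Whp, at least half of the indices $j$ satisfy*

$$f(X_j)+\lambda_j\|X_j\|_*\ \ge\ \min_{\mathcal S_{t_j}}f+\lambda_jt_j+\frac1{30d^2}. \tag{10}$$

*Proof.* All our probability bounds are uniform over deterministic algorithms, so we may fix the random seed. Deleting the ignored coordinates does not increase the nuclear norm, so we may assume $X_j\in\mathbb S^{n_0\times n_0}$.

If $\|X_j\|_*>4$, then (10) holds because $f\ge0$, $\lambda_j\ge4$ and $t_j,c_j\le3$. In this case put $Y_j=0$. Otherwise let $Y_j$ be the principal submatrix of $\frac14(X_j)_+$ on block $j$.

Apply Theorem 3. At least half of the indices have $\mathrm{rank}\,\Pi_j\le40960\cdot10^{-10}d^2$. For each such index with $\|X_j\|_*\le4$, Lemma 7 gives

$$f(X_j)+\lambda_j\|X_j\|_*\ge c_j+\lambda_jt_j-\frac1{100d^2}-o(d^{-2}).$$

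Lemma 6 completes the proof, since $\frac1{20}-\frac1{100}>\frac1{30}$. □

*Proof of the lower bounds in Theorem 1.* By rescaling, let $T=3$, $C=C_0$ and $\varepsilon=C_0/\kappa$. Choose

$$d=\big\lfloor\sqrt{\kappa/(31C_0)}\big\rfloor,\qquad m=\min\{s,\lfloor d/200\rfloor\},\qquad p=\lfloor n/(2d^3)\rfloor.$$

Then $\varepsilon<1/(30d^2)$, $n>n_0$ and $p\ge\max\{d^{500},\sqrt n\}$. Let the prescribed parameter values include $t_1,\dots,t_m$.

A feasible output at $t_j$ has $\|X_j\|_*\le t_j$, so (10) says that its primal error exceeds $\varepsilon$. Since $f$ is admissible whp, an algorithm with success probability $2/3$ needs more than

$$10^{-10}md^3\log p=\Omega\big(\min\{s,\sqrt\kappa\}\,\kappa^{1.5}\log n\big)$$

queries. This proves (b). Part (a) follows by taking $s\ge\sqrt\kappa$. □

## 6 Applications

### 6.1 Nuclear norm regularization

Let $F:\mathbb R^{n\times n}\to\mathbb R$ be convex and continuously differentiable. Assume that it has curvature at most $C$ on the nuclear norm ball of radius $T$, and an unconstrained minimizer in this ball. A query now returns $F(Y)$, $\nabla F(Y)v$ and $\nabla F(Y)^Tv$.

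**Corollary 1.** *For $\kappa$ and $n$ as in Theorem 1, each of the two paths*

$$\min_{\|Y\|_*\le t}F(Y)\quad(0\le t\le T),\qquad\qquad\min_YF(Y)+\lambda\|Y\|_*\quad(\lambda\ge0)$$

*has query complexity $\Theta(\kappa^2\log n)$ at primal error $\varepsilon$. The lower bounds hold for least-squares losses.*

*Proof.* For the lower bounds, take $F(Y)=f((Y+Y^T)/2)$ with $f$ from (8). Symmetrization does not increase the nuclear norm. So (10) gives error at least $1/(30d^2)$ both at $t=t_j$ and at $\lambda=\lambda_j$.

For the upper bounds, recall that the off-diagonal $n\times n$ blocks of the matrices in $\mathcal S_{2t}\subseteq\mathbb S^{2n\times2n}$ form the nuclear norm ball of radius $t$ [3,7]. Theorem 2 therefore gives the constrained path. Every penalized problem has a minimizer of some norm $t^*\le T$, and the output for $t^*$ is $\varepsilon$-optimal for it. Selecting the best of the finitely many outputs needs no further queries. □

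### 6.2 Matrix completion

For the squared loss on a set $\Omega$ of observed entries, the gradient has at most $|\Omega|$ nonzero entries. Algorithm 1 reduces the number of these sparse products from $\tilde O(\varepsilon^{-2.5})$ in [7] to $\tilde O(\varepsilon^{-2})$, for fixed $C$. The lower bound does not transfer to this special loss, because (8) uses dense measurements such as $\mathrm{Tr}(X)$ and $K\bullet X$. We do not claim that the exponent $2$ is optimal for matrix completion.

## 7 Conclusion

For objectives of bounded curvature with a bounded minimizer, and in high dimension, the path algorithm of [7] can be improved by a factor of order $\sqrt\kappa$. The resulting bound of $O(\kappa^2\log n)$ gradient-vector products is optimal up to a constant. In the worst case, a path costs as much as $\sqrt\kappa$ unrelated problems. Any further improvement in this regime must use more structure of the objective, or a kind of access to it other than function values and gradient-vector products.
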